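# Minimax Regret for Multinomial Logistic Bandits with One-Bit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual multinomial logistic (MNL) bandits in which the agent learns whether the user bought something, but not which item. We determine the minimax regret up to logarithmic factors. Let $d$ be the dimension, $K$ the assortment capacity and $v_0$ the attraction of the outside option. Under uniform rewards and for large $T$, the rate is $\frac{\sqrt{v_0K}}{v_0+K}d\sqrt T$. Thus the bound that Lee and Oh obtain from full choice feedback is attainable from one bit per round, and so is its instance-dependent refinement. For rewards in $[1-\rho,1]$, with $v_0=1$ and $d,K\ge2$, the rate is
$$d\sqrt{T/K}+(\rho^2d)^{1/3}T^{2/3}\qquad\text{for all }T\ge4d^2K.$$
Any fixed spread of rewards therefore changes the exponent of $T$, and the new term does not depend on $K$.

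## 1 Introduction

In an MNL bandit [3, 4], an agent repeatedly offers at most $K$ of $N$ items, and a user takes one of them or leaves. In the contextual version [1, 2, 5, 6], utilities are linear in $d$-dimensional features. Lee and Oh [1] separated two reward structures. They proved regret $\tilde O\big(\frac{\sqrt{v_0K}}{v_0+K}d\sqrt T\big)$ for uniform rewards and $\tilde O(d\sqrt T)$ for non-uniform rewards.

Under uniform rewards, the agent's payoff is a single bit: a purchase occurred or it did not. Yet the algorithm of [1] uses the identity of the purchased item, and that paper attributes the benefit of a large $K$ to receiving information about $K$ items at once. The identity may be unavailable, for instance when conversions are reported for a whole advertisement and not for each product in it. This suggests two questions:

- *Under uniform rewards, does the agent need to know which item was chosen?*
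- *How does the answer change as the rewards move away from uniform?*

**Table 1.** Leading terms of regret bounds. Here $B$ bounds the parameter norm, $\sigma_t^2$ is the reward variance, and $\kappa_t^\star$ is the variance of the purchase bit at the optimal assortment.

| | Feedback | Rewards | $v_0$ | Regret |
|---|---|---|---|---|
| Lee and Oh [1] | choice | uniform | any | $\tilde O\big(\frac{\sqrt{v_0K}}{v_0+K}d\sqrt T\big)$ |
| Lee and Oh [1] | choice | in $[0,1]$ | $\Theta(1)$ | $\tilde O(d\sqrt T)$ |
| Lee and Oh [2] | choice | in $[0,1]$ | $1$ | $O\big(d\log(BT)\sqrt{\sum_t\sigma_t^2}\big)$ |
| **Theorems 1, 2** | one bit | uniform | any | $\tilde\Theta\big(\frac{\sqrt{v_0K}}{v_0+K}d\sqrt T\big)$ |
| **Proposition 1** | one bit | uniform | any | $O\big(d\log(BT)\sqrt{\sum_t\kappa_t^\star}\big)$ |
| **Theorems 3, 4** | one bit | in $[1-\rho,1]$ | $1$ | $\tilde\Theta\big(d\sqrt{T/K}+(\rho^2d)^{1/3}T^{2/3}\big)$ |

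We answer both questions for adversarial contexts.

- Under uniform rewards, one bit suffices for the leading terms of the worst-case and instance-dependent bounds of [1]. We prove that the worst-case rate is optimal for this feedback.
- Under non-uniform rewards, we prove bounds that match in $d$, $T$, $K$ and $\rho$. The rate changes from $\sqrt T$ to $T^{2/3}$ at $\rho\asymp d/(K^3T)^{1/4}$.

The optimal algorithms search over assortments. For uniform rewards we also give a polynomial-time version, which loses a factor $O(\sqrt{\min\{d,K\}})$ in the leading term.

## 2 Related Work

**MNL bandits.** The closest works are [1] and its sequel [2]. Like [3–6], they observe the chosen item. We know of no earlier regret analysis of the contextual model from the purchase bit alone.

**Aggregate feedback.** One observation per set has been studied for additive rewards [7] and for slates whose logit is linear in the parameter [8]. In our model the logit is a log-sum-exp. With adversarial attractions, MNL regret is exponential in the capacity [9]; see [10] for the connection with binary feedback. Policies that use only the purchase bit also appear in [11], where the loss is that of a final assortment chosen after an experiment. The split between $\sqrt T$ and $T^{2/3}$ is familiar from finite and linear partial monitoring [12, 13], whose results do not cover this nonlinear model.

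**Techniques.** Our estimator is an online Newton step [14], with an adaptive warm-up in the manner of [2, 15]. Removing an unknown baseline by a coin flip comes from [16, 17], and pairing a leader with an optimistic challenger comes from dueling bandits [18]. Liu, Yin and Wang [19] showed that linear bandits tolerate model error proportional to the suboptimality gap. They assume this property, whereas we derive it for MNL assortments. Our second algorithm uses Estimation-to-Decisions [20] and a decoupling step in the spirit of [21].

## 3 Problem Setting

**Notations.** We write $\|x\|_H^2=x^\top Hx$, and $\mathrm{kl}(p,q)$ for the Bernoulli relative entropy. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $C$ denotes such a constant. For $y\ge0$, the expression $x=e^{\pm c}y$ means $e^{-c}y\le x\le e^cy$. Let $\mathcal S=\{S\subseteq[N]:|S|\le K\}$ and $\kappa(m)=v_0m/(v_0+m)^2$.

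**MNL bandits with one-bit feedback.** In round $t\le T$, an adversary who may use the past reveals features $x_{ti}\in\mathbb R^d$ and rewards $r_{ti}$ for $i\in[N]$. The constant $v_0>0$ is known. Define
$$v_{ti}(w)=e^{x_{ti}^\top w},\qquad V_t(S,w)=\sum_{i\in S}v_{ti}(w),$$
$$P_t(S,w)=\frac{V_t(S,w)}{v_0+V_t(S,w)},\qquad R_t(S,w)=\frac{\sum_{i\in S}v_{ti}(w)r_{ti}}{v_0+V_t(S,w)}.$$
The agent offers $S_t\in\mathcal S$ and observes only $y_t\sim\mathrm{Bernoulli}(P_t(S_t,w^\star))$. With $\Delta_t(S,w)=\max_{S'\in\mathcal S}R_t(S',w)-R_t(S,w)$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Delta_t(S_t,w^\star).$$
We drop $t$ and $w$ when they are clear. The expectation $\mathbb E_t$ conditions on the past and on the features and rewards of round $t$.

**Assumption 1.** We have $\|x_{ti}\|_2\le1$, $w^\star\in\mathcal W=\{w:\|w\|_2\le B\}$ and $r_{ti}\in[1-\rho,1]$, for known $B\ge1$ and $\rho\in[0,1]$.

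Uniform rewards correspond to $\rho=0$, and the non-uniform setting of [1] to $\rho=1$. Theorems 1–4 take $B=1$, as in [1]. Section 6 allows any $B$.

## 4 Gap between Choice Feedback and One-Bit Feedback

**Estimation.** With choice feedback, the negative log-likelihood is convex and its Hessian controls every offered item separately. Both properties fail here. An assortment with features $x$ and $-x$ has $V=2\cosh(x^\top w)$, so its purchase bit never reveals which item is better. In general, the Fisher information of one round has rank at most one.

**Uniform and non-uniform rewards.** When $\rho=0$, the bit is the reward, so comparing good assortments reveals the differences that matter. When $\rho>0$, attraction can move between items without changing the purchase probability of any good assortment. Such a move can still change which assortment is best. Detecting it requires offering a bad one.

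## 5 Algorithms and Main Results

### 5.1 Lower Bound under Uniform Rewards

**Theorem 1 (Lower bound, uniform rewards).** Let $T\ge d^2/\kappa(K)$. For every policy there is an instance with uniform rewards and a fixed catalog on which
$$\mathbb E[\mathrm{Reg}_T]\gtrsim\frac{\sqrt{v_0K}}{v_0+K}\,d\sqrt T.$$

**Discussion of Theorem 1.** Theorem 1 of [1] states this bound for choice feedback. Its proof evaluates the relative entropy at a surrogate assortment of $K$ identical items, in place of the offered assortment. We could not justify that step, so we do not use the result. For the purchase bit, the required inequality holds for every assortment. The proof is in Appendix B.

### 5.2 Matching Upper Bound under Uniform Rewards

**Online estimation.** Fix $\delta\in(0,1]$ and set
$$L=\log(eB^2T/\delta),\qquad\beta=8\sqrt{dL},\qquad w_1=0,\qquad H_1=B^{-2}I.$$
Each round supplies a direction $z_t$, a weight $\alpha_t$ and a residual $g_t$. The update is
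$$H_{t+1}=H_t+\alpha_tz_tz_t^\top,\qquad w_{t+1}=\operatorname*{argmin}_{w\in\mathcal W}\Big\{g_tz_t^\top w+\tfrac12\|w-w_t\|^2_{H_{t+1}}\Big\}.\tag{1}$$
To *probe* item $i$ is to offer $\{i\}$ and apply (1) with
$$z_t=x_{ti},\qquad\alpha_t=e^{-3B}\kappa(1),\qquad g_t=e^{-2B}\big(P_t(\{i\},w_t)-y_t\big).$$

**Assortment selection.** A small number of probes locates all utilities roughly. The items whose inclusion remains uncertain then have nearly equal attractions. Differences between plausible assortments are therefore almost linear in $w^\star$, and a coin flip measures such a difference.

**Algorithm 1 (Pair-MNL).** Take $a\ge1$, $\gamma=(100a\beta^2)^2$ and $\epsilon=\beta/\sqrt\gamma=1/(100a\beta)$. Assume $N\ge K$, since otherwise offering every item is optimal. In round $t$:

1. If some item has $\|x_{ti}\|^2_{H_t^{-1}}>1/\gamma$, probe it and end the round.
2. Let $\hat u_i=x_{ti}^\top w_t$. Let $S^-$ consist of $K$ items with the largest $\hat u_i$. Put $\hat\tau=\min_{i\in S^-}\hat u_i$, $\hat V=V_t(S^-,w_t)$ and $\hat P=P_t(S^-,w_t)$.
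3. Let $\mathcal A$ be the family of $K$-sets containing every item with $\hat u_i>\hat\tau+2\epsilon$ and no item with $\hat u_i<\hat\tau-2\epsilon$. Define
$$\phi(S)=\frac{e^{\hat\tau}}{\hat V}\Big(\sum_{i\in S}x_{ti}-\sum_{i\in S^-}x_{ti}\Big).$$
4. Find $S^+\in\mathcal A$ such that
$$\phi(S^+)^\top w_t+a\beta\|\phi(S^+)\|_{H_t^{-1}}\ \ge\ \max_{S\in\mathcal A}\Big\{\phi(S)^\top w_t+\beta\|\phi(S)\|_{H_t^{-1}}\Big\}.\tag{2}$$
5. Draw a uniform sign $\xi$ and offer $S^\xi$. Apply (1) with
$$z_t=\tfrac12\phi(S^+),\qquad\alpha_t=\hat P(1-\hat P),\qquad g_t=\alpha_tz_t^\top w_t-\xi(y_t-\hat P).$$

We call a round that reaches step 2 a *pair round*.

**Lemma 1 (Confidence set).** Let $\mathcal C_t=\{w\in\mathcal W:\|w-w_t\|_{H_t}\le\beta\}$. For Algorithm 1, and for Algorithm 2 below, $w^\star\in\mathcal C_t$ for all $t\le T$ with probability at least $1-\delta$. The number of probes is always at most $2e^{3B}\gamma dL/\kappa(1)$.

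**Theorem 2 (Upper bound, uniform rewards).** Under uniform rewards, Algorithm 1 with $a=1$ satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}_T\lesssim\frac{\sqrt{v_0K}}{v_0+K}\,dL\sqrt T+\frac{(dL)^3}{\kappa(1)}.$$

**Discussion of Theorem 2.** The leading term matches Theorem 1 in $d$, $T$, $K$ and $v_0$, up to the factor $L$. Although $\epsilon$ shrinks only logarithmically in $T$, the linearization error does not accumulate. The reason is that every swap from a candidate toward the optimum is an improvement. The error is therefore an $O(\epsilon)$ fraction of the candidate's own regret. The proofs are in Appendices C and D.

**Remark 1 (Computation).** Algorithm 1 keeps $O(d^2)$ numbers between rounds, and its cost per round does not grow with $t$. Enumerating $\mathcal A$ achieves $a=1$. Lemma C.2 achieves $a=\sqrt{12\min\{d,K\}}$ in time polynomial in $N$ and $d$.

### 5.3 Lower and Upper Bounds under Non-Uniform Rewards

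In this subsection $v_0=1$.

**Theorem 3 (Lower bound, non-uniform rewards).** Let $d,K\ge2$, $\rho\in[0,1]$ and $T\ge4d^2K$. For every policy there is an instance, with features and rewards fixed in advance, on which
$$\mathbb E[\mathrm{Reg}_T]\gtrsim d\sqrt{T/K}+(\rho^2d)^{1/3}T^{2/3}.$$

**Discussion of Theorem 3.** Choice feedback allows regret $\tilde O(d\sqrt T)$ for large $T$ [1], so hiding the item changes the exponent. Three fixed items already force $T^{2/3}$ when $d=K=2$. The condition $K\ge2$ is needed because the bit identifies the choice when $K=1$. The proof is in Appendix E.

For the upper bound, put a uniform prior on a $1/T$-net of $\mathcal W$ with at most $(3T)^d$ points. Let $\hat P_t(S)$ be the posterior mean of $P_t(S,w)$ given the earlier bits.

**Algorithm 2 (Probe-E2D).** Take $\delta=1/T$ and $\gamma=1+\sqrt{T/K}+(\rho T/(dL))^{2/3}$. In round $t$:

1. If some item has $\|x_{ti}\|^2_{H_t^{-1}}>1/\gamma$, probe it.
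2. Otherwise leave $(w_t,H_t)$ unchanged, and draw $S_t$ from a distribution $p$ on $\mathcal S$ attaining
$$\min_p\max_{w\in\mathcal C_t}\ \mathbb E_{S\sim p}\Big[\Delta_t(S,w)-\gamma\,\mathrm{kl}\big(P_t(S,w),\hat P_t(S)\big)\Big].\tag{3}$$

**Theorem 4 (Upper bound, non-uniform rewards).** For all $d,K,N,T\ge1$ and $\rho\in[0,1]$, Algorithm 2 satisfies
$$\mathbb E[\mathrm{Reg}_T]\lesssim dL\sqrt{T/K}+(\rho^2dL)^{1/3}T^{2/3}+dL,\qquad L=\log(eT^2).$$

**Discussion of Theorem 4.** This matches Theorem 3, up to a factor $L$, throughout its range. The bound is free of $N$ and has no counterpart of the additive term of order $d^2K^2$ in [1]. The algorithm is not computationally efficient.

The proof explains the small power of $d$ in the second term. Choosing among many assortments costs a factor of the dimension, but that choice can be resolved by cheap swaps. What the swaps miss is bounded by $\rho$ times a weighted average of the errors on one reference assortment. This average involves no maximization over assortments. The proof is in Appendix F.

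## 6 Instance-Dependent Bound

For uniform rewards, let $S_t^\star$ be optimal and put $\kappa_t^\star=P_t(S_t^\star,w^\star)(1-P_t(S_t^\star,w^\star))$. This is the quantity used in [1, 6].

**Proposition 1.** Under uniform rewards, for all $B,a\ge1$ and $v_0>0$, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}_T\lesssim a\,dL\sqrt{\sum_{t=1}^T\kappa_t^\star}+\frac{a^2e^{3B}(dL)^3}{\kappa(1)}.$$

For $a=1$, the leading term depends on $B$ only logarithmically. It has the form of the sharpest bound in [2], which uses choice feedback and a maximum likelihood estimate whose cost grows with $t$.

## 7 Conclusion

The purchase bit alone supports the uniform-reward rate of [1]. When rewards differ by up to $\rho$, hiding the item adds regret of order $(\rho^2d)^{1/3}T^{2/3}$ for every capacity $K\ge2$. We leave open whether these rates are attainable in polynomial time, and how the second term depends on $v_0$.

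# Appendix

## A Properties of the MNL Model

**Purchase probability.** Let $\mu(u)=e^u/(v_0+e^u)$, so that $P=\mu(\log V)$ and $\dot\mu=\mu(1-\mu)$. The function $\log\dot\mu$ is 1-Lipschitz, and $\dot\mu(\log m)=\kappa(m)$. Taylor's theorem for $\log(v_0+e^u)$ gives
$$\mathrm{kl}(\mu(u),\mu(u'))\le\tfrac12e^{|u-u'|}\dot\mu(u)(u-u')^2.\tag{4}$$
We also use the identity
$$P(S')-P(S)=\frac{v_0\,(V(S')-V(S))}{(v_0+V(S'))(v_0+V(S))}.\tag{5}$$

**Optimal assortments.** Let $v_0=1$. For every real $\theta$,
$$(1+V(S))(R(S)-\theta)=\sum_{i\in S}v_i(r_i-\theta)-\theta.\tag{6}$$
Call $s_i=v_i(r_i-\theta)$ the *score* of item $i$ at threshold $\theta$. As in [3], identity (6) shows that a set $S^\circ$ with revenue $\theta$ is optimal if and only if it maximizes the total score over $\mathcal S$. In that case,
$$(1+V(S))\Delta(S)=\sum_{i\in S^\circ}s_i-\sum_{i\in S}s_i.\tag{7}$$

## B Proof of Theorem 1

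### B.1 Construction

The catalog has $K$ copies of every vector in $\{\pm d^{-1/2}\}^d$. The parameter is $\epsilon\omega$, where $\omega\in\{\pm1\}^d$ and $\epsilon^2=d/(110\kappa(K)T)$. Its norm is at most 1 by the condition on $T$.

Extend each $S\in\mathcal S$ to a $K$-set by a fixed rule. Let $f_j^\omega(S)$ be the fraction of items in the extension whose $j$th coordinate has sign $-\omega_j$. Extension can only reduce regret. All utilities lie in $[-1,1]$, so (5) gives
$$\Delta(S)\ge\frac{2\epsilon\,\kappa(K)}{e^3\sqrt d}\sum_{j=1}^df_j^\omega(S).\tag{8}$$

### B.2 Main proof

If some $\omega$ has expected regret at least $\kappa(K)T\ge d\sqrt{\kappa(K)T}$, we are done. Assume otherwise.

Let $\omega'$ differ from $\omega$ only in coordinate $j$. For every nonempty $S$, the two values of $\log V(S)$ differ by at most $2\epsilon/\sqrt d\le2$. As in [22], we bound the variance using the regret. Since $p(1-p)$ is 1-Lipschitz,
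$$P(S)(1-P(S))\le e\,\kappa(K)+\Delta(S).$$
By (4) and the chain rule, the relative entropy between the two laws of the history is at most $2e^2(e+1)\kappa(K)T\epsilon^2/d\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Since $f_j^\omega+f_j^{\omega'}=1$, it follows that $\mathbb E_\omega f_j^\omega(S_t)+\mathbb E_{\omega'}f_j^{\omega'}(S_t)\ge1/2$. Summing (8) over $t$ and averaging over $\omega$ gives expected regret $\gtrsim\epsilon\,\kappa(K)T\sqrt d\asymp d\sqrt{\kappa(K)T}$. ∎

## C Proofs of Theorem 2 and Proposition 1

### C.1 Main proof

Write $q_t=\|z_t\|_{H_t^{-1}}$ and $n_t=\|z_t\|^2_{H_{t+1}^{-1}}=q_t^2/(1+\alpha_tq_t^2)$.

In a pair round, $e^{\hat\tau}/\hat V\le1/K$. Hence $\|z_t\|_2\le1$ and $\beta q_t\le\epsilon$, which implies $q_t^2\le2n_t$. In every round, $\alpha_tn_t=1-\det H_t/\det H_{t+1}$. Therefore
$$\sum_{t=1}^T\alpha_tn_t\le\log\frac{\det H_{T+1}}{\det H_1}\le d\log(1+B^2T/d)\le dL.\tag{9}$$

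**Lemma C.1.** Consider a pair round with $w^\star\in\mathcal C_t$, and let $h_t=z_t^\top(w_t-w^\star)$. Then:

1. $\Delta_t(S^\pm,w^\star)\le8a\beta\alpha_tq_t$ and $\alpha_t\le2\kappa_t^\star$.
2. $|\mathbb E_tg_t-\alpha_th_t|\le\alpha_tq_t/2$.
3. $|g_t|\le2$ and $\mathbb E_tg_t^2\le3\alpha_t$.

On the event of Lemma 1, part 1, the Cauchy–Schwarz inequality and (9) bound the regret of the pair rounds by
$$8a\beta\sqrt{2\textstyle\sum_t\kappa_t^\star}\,\sqrt{2dL}\ \lesssim\ a\,dL\sqrt{\textstyle\sum_t\kappa_t^\star}.$$
Each probe costs at most 1. Their number is $O(a^2e^{3B}(dL)^3/\kappa(1))$ by Lemma 1. This proves Proposition 1. For $B=1$ we have $\kappa_t^\star\le e\,\kappa(K)$, which gives Theorem 2. ∎

### C.2 Proof of Lemma C.1

Drop the index $t$, and note that $\epsilon\le1/100$. Let $u_i=x_i^\top w^\star$, so $|u_i-\hat u_i|\le\epsilon$ for all $i$. The $K$th largest $u_i$ is then within $\epsilon$ of $\hat\tau$. Consequently the optimal set $S^\star$ belongs to $\mathcal A$, as does $S^-$.

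Call item $i$ *marginal* if $|\hat u_i-\hat\tau|\le2\epsilon$. Members of $\mathcal A$ differ only in marginal items, and these satisfy $|u_i-\hat\tau|\le3\epsilon$. Thus every $S\in\mathcal A$ has $V(S,w^\star)=e^{\pm5\epsilon}\hat V$, and so
$$P(S)(1-P(S))=e^{\pm5\epsilon}\alpha,\qquad|P(S)-\hat P|\le6\epsilon\alpha.\tag{10}$$

**Linearization.** Put $\ell(S)=(\phi(S^\star)-\phi(S))^\top w^\star$. Match the items $i\in S^\star\setminus S$ with the items $j\in S\setminus S^\star$. Each pair has $u_i\ge u_j$ and
$$e^{u_i}-e^{u_j}=e^{\pm3\epsilon}e^{\hat\tau}(u_i-u_j).$$
These terms are nonnegative, so summing preserves the relative error. Using (5) and $\alpha=v_0\hat V/(v_0+\hat V)^2$, we obtain $\ell(S)\ge0$ and $\Delta(S)=e^{\pm13\epsilon}\alpha\ell(S)$. In particular,
$$|\Delta(S)-\alpha\ell(S)|\le14\epsilon\,\alpha\ell(S).\tag{11}$$

**Part 1.** By $w^\star\in\mathcal C_t$ and (2),
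$$0\le\ell(S^-)=\phi(S^\star)^\top w^\star\le2z^\top w_t+2a\beta q.$$
Since $S^-$ is greedy, $z^\top w_t\le0$. Together with $\ell(S^+)=\ell(S^-)-2z^\top w^\star$ and $|h|\le\beta q$, this gives
$$\ell(S^-)\le2a\beta q,\qquad\ell(S^+)\le4a\beta q,\qquad|z^\top w_t|\le a\beta q\le1/100.\tag{12}$$
Part 1 follows from (10)–(12).

**Part 2.** We have $\mathbb E_t[\xi(y-\hat P)]=\frac12(\Delta(S^-)-\Delta(S^+))$ and $z^\top w^\star=\frac12(\ell(S^-)-\ell(S^+))$. By (11) and (12),
$$|\mathbb E_tg-\alpha h|\le7\epsilon\alpha\big(\ell(S^-)+\ell(S^+)\big)\le42a\epsilon\beta\,\alpha q=0.42\,\alpha q.$$

**Part 3.** By (10), $\mathbb E_t(y-\hat P)^2\le1.1\alpha$. By (12), $|\alpha z^\top w_t|\le\alpha/100$. Both claims follow. ∎

### C.3 A polynomial-time challenger

**Lemma C.2.** For $a=\sqrt{12\min\{d,K\}}$, a set satisfying (2) can be found in polynomial time.

*Proof.* Consider matchings, not necessarily perfect, between marginal items $i\notin S^-$ and marginal items $j\in S^-$. Give the edge $(i,j)$ weight $\hat u_i-\hat u_j+\beta\|x_i-x_j\|_{H^{-1}}$, and compute a matching of maximum weight. By the triangle inequality, its weight times $e^{\hat\tau}/\hat V$ is at least the right side of (2).

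The vectors $f_k=H^{-1/2}(x_i-x_j)$ of the matched pairs span a space of dimension $n\le\min\{d,K\}$. If $n=0$, return $S^-$. Otherwise let $\zeta$ have four-wise independent uniform signs as coordinates in an orthonormal basis of that space. Then $\mathbb E(\zeta^\top f_k)^2=\|f_k\|_2^2$ and $\mathbb E(\zeta^\top f_k)^4\le3\|f_k\|_2^4$. Hölder's inequality gives $\mathbb E|\zeta^\top f_k|\ge\|f_k\|_2/\sqrt3$.

Search a polynomial-size sample space for a $\zeta$ with $\sum_k|\zeta^\top f_k|\ge\sum_k\|f_k\|_2/\sqrt3$. Split the pairs by the sign of $\zeta^\top f_k$. Since $\|\zeta\|_2=\sqrt n$, one class $J$ satisfies
$$\Big\|\sum_{k\in J}f_k\Big\|_2\ge\frac1{\sqrt{12n}}\sum_k\|f_k\|_2.$$
Obtain $S^+$ from $S^-$ by performing the swaps in $J$. Every omitted swap has $\hat u_i-\hat u_j\le0$, so (2) holds. ∎

## D Proof of Lemma 1

Rounds without an update are covered by $z_t=0$ and $\alpha_t=g_t=0$, so (9) holds for both algorithms. A probe has $q_t^2>1/\gamma$ and $\alpha_t\le1\le\gamma$, so $\alpha_tn_t\ge\alpha_t/(2\gamma)$. The bound on the number of probes follows from (9).

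Let $h_t=z_t^\top(w_t-w^\star)$. We claim that whenever $w^\star\in\mathcal C_t$,
$$|g_th_t|\le1,\qquad g_t^2n_t\le1,\qquad\mathbb E_tg_t^2\le3\alpha_t,\qquad2h_t\mathbb E_tg_t\ge\tfrac32\alpha_th_t^2-\alpha_tn_t.\tag{13}$$

In a pair round, the first three follow from Lemma C.1 and $|h_t|\le\beta q_t\le\epsilon$. The last follows from part 2 of that lemma, because $|h_t|q_t\le h_t^2/2+n_t$.

In a probe, $|g_t|\le e^{-2B}$, $|h_t|\le2B$ and $n_t\le B^2$, which give the first two. We also have $e^{-|u|}\kappa(1)\le\dot\mu(u)\le e^{|u|}\kappa(1)$. The lower bound gives $h_t\mathbb E_tg_t\ge\alpha_th_t^2$. The upper bound shows that the variance of $y_t$ is at most $e^B\kappa(1)$. The squared bias of the prediction is at most $\mu(B)-\mu(-B)\le2e^B\kappa(1)$. Hence $\mathbb E_tg_t^2\le3\alpha_t$, and (13) is proved.

Now put $Z_t=\|w_t-w^\star\|^2_{H_t}$, so $Z_1\le1$. The point $w_{t+1}$ is the $H_{t+1}$-projection of $w_t-g_tH_{t+1}^{-1}z_t$ onto $\mathcal W$. Thus
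$$Z_{t+1}-Z_t\le D_t:=\alpha_th_t^2-2g_th_t+g_t^2n_t.$$
Let $\lambda=1/48$ and $X=\lambda(g_t^2n_t-2g_th_t)$. Under (13), $|X|\le1$ and $\mathbb E_tX^2\le\lambda^2(6\alpha_tn_t+24\alpha_th_t^2)$. From $e^X\le1+X+X^2$ we get
$$\log\mathbb E_te^{\lambda D_t}\le\lambda\Big(\tfrac32\alpha_th_t^2-2h_t\mathbb E_tg_t+\tfrac{25}8\alpha_tn_t\Big)\le5\lambda\alpha_tn_t.$$

Let $\tau$ be the first round with $Z_\tau>\beta^2$. The process $\exp\big(\lambda\sum_{s\le t,\,s<\tau}(D_s-5\alpha_sn_s)\big)$ is a nonnegative supermartingale. By Ville's inequality, it never exceeds $1/\delta$ with probability at least $1-\delta$. On that event, $\tau\le T$ would imply
$$Z_\tau\le1+5dL+48\log(1/\delta)\le54dL<\beta^2,$$
a contradiction. ∎

## E Proof of Theorem 3

### E.1 Main proof

**Lemma E.1.** Let $K\ge2$, $0<\rho\le1$ and $0<\epsilon\le1/10$. There is a catalog with rewards in $[1-\rho,1]$, and numbers $\bar v_i\in[1,3/2]$ and $\chi_i\in[-1,1]$, with the following property. Under the attractions $v^\pm=\bar v\pm\epsilon\chi$, every $S\in\mathcal S$ satisfies
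$$\Delta^+(S)+\Delta^-(S)\gtrsim\rho\epsilon,\qquad\mathrm{kl}(P^+(S),P^-(S))\lesssim\epsilon^2\Delta^+(S).$$

Theorem 1 gives the term $d\sqrt{T/K}$, since $1/\kappa(K)\le4K$. If $\rho T<Cd^{5/2}$, the second term is $O(d^2)=O(d\sqrt{T/K})$ and nothing remains to prove. So assume $\rho T\ge Cd^{5/2}$ for a large absolute constant $C$.

Use $d-1$ blocks of $n=\lfloor T/(d-1)\rfloor$ rounds, with zero features in any remaining rounds. Set $\epsilon=(\rho n)^{-1/3}$, which is at most $1/(10\sqrt d)$ when $C$ is large. For $\omega\in\{\pm1\}^{d-1}$, let
$$w_\omega=(2^{-1/2},\,2\epsilon\omega_1,\dots,2\epsilon\omega_{d-1}),$$
with coordinates numbered from 0. Block $j$ uses the catalog of Lemma E.1. Item $i$ has zero features except for
$$[x_i]_0=2^{-1/2}\log(v_i^+v_i^-),\qquad[x_i]_j=\frac1{4\epsilon}\log(v_i^+/v_i^-).$$
Since $v_i^\pm\in[0.9,1.6]$, Assumption 1 holds. The attractions in block $j$ are exactly $v^{\omega_j}$.

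Let $\omega$ and $\omega'$ differ only at $j$, with $\omega_j=+1$. Let $\mathcal R$ and $\mathcal R'$ be their expected regrets in block $j$. By the chain rule and Lemma E.1, the relative entropy between the histories is $O(\epsilon^2\mathcal R)$. So either $\mathcal R\gtrsim\epsilon^{-2}$, or the total variation distance is at most $1/2$.

In the second case, consider the event $\mathcal E=\{\Delta^+(S_t)\ge\Delta^-(S_t)\}$ for a round $t$ of block $j$. We have $\mathbb P_\omega(\mathcal E)+\mathbb P_{\omega'}(\mathcal E^c)\ge1/2$, so Lemma E.1 gives $\mathcal R+\mathcal R'\gtrsim n\rho\epsilon$.

Both cases yield $\mathcal R+\mathcal R'\gtrsim(\rho n)^{2/3}$. Summing over $j$ and averaging over $\omega$ gives regret $\gtrsim d(\rho T/d)^{2/3}$. ∎

### E.2 Proof of Lemma E.1

Write $\chi(S)=\sum_{i\in S}\chi_i$. In each case below we prove the first inequality, and find $m\ge1$ and $k=k(S)\ge0$ with
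$$|\chi(S)|\le2k,\qquad k+|S|\ge m,\qquad(1+V^+(S))\Delta^+(S)\gtrsim k/m.\tag{14}$$
These imply the second inequality. It is trivial for $S=\emptyset$. Otherwise, (4), $|\chi(S)|\le|S|$ and $\max\{k,|S|\}\ge m/2$ give
$$\mathrm{kl}(P^+,P^-)\lesssim\frac{\epsilon^2\chi(S)^2}{|S|^3}\lesssim\frac{\epsilon^2\min\{k,|S|\}}{|S|^2}\le\frac{2\epsilon^2k}{m|S|}\lesssim\epsilon^2\Delta^+(S).$$

**Case 1: $\rho>3/K$.** Let $m=\lfloor1/\rho\rfloor$ and $b=1/(3m+2)$. Then $3m<K$, $2b\le\rho$ and $b\asymp\rho$. Use three groups of items.

| Group | Size | Reward | $\bar v$ | $\chi$ |
|---|---|---|---|---|
| $G_1$ | $m$ | $1$ | $1$ | $+1$ |
| $G_2$ | $m$ | $1-b$ | $1$ | $-1$ |
| $G_3$ | $m$ | $1-2b$ | $1$ | $0$ |

Put $\theta=1-2b=3mb$. By (6), the set $G_1\cup G_2$ has revenue $\theta+mb\epsilon/(1+2m)$ under $v^+$. The whole catalog has revenue $\theta-mb\epsilon/(1+3m)$ under $v^-$.

At these respective thresholds, the scores on $G_1\cup G_2$ are at least $b/2$. The scores on $G_3$ are at most $-b\epsilon/4$ under $v^+$ and at least $b\epsilon/4$ under $v^-$. So the two sets are optimal. With $k=|(G_1\cup G_2)\setminus S|$, equation (7) gives
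$$(1+V^+)\Delta^+\ge\frac{bk}2+\frac{b\epsilon}4|S\cap G_3|,\qquad(1+V^-)\Delta^-\ge\frac{bk}2+\frac{b\epsilon}4|G_3\setminus S|.$$
As $1+V^\pm\lesssim m$, adding yields $\Delta^++\Delta^-\gtrsim\rho\epsilon$. Also $|\chi(S)|\le k$ and $k+|S|\ge2m$, so (14) holds.

**Case 2: $\rho\le3/K$.** Let $m=\lfloor K/2\rfloor$, $b=1/(1+m+\frac32(K-m))$ and $\rho'=\min\{\rho,b/11\}$. Then $b\asymp1/m$ and $\rho'\asymp\rho$.

| Group | Size | Reward | $\bar v$ | $\chi$ |
|---|---|---|---|---|
| $G_1$ | $K-m$ | $1$ | $3/2$ | $-m/(K-m)$ |
| $G^+$ | $m$ | $1$ | $1$ | $+1$ |
| $G^-$ | $m$ | $1-\rho'$ | $b/(b-\rho')\le1.1$ | $+1$ |

Under both signs, $G_1\cup G^+$ has revenue $1-b$. At this threshold, the scores under $v^\pm$ are at least $1.4b$ on $G_1$. They equal $(1\pm\epsilon)b$ on $G^+$ and $(1\pm\epsilon)b\mp\epsilon\rho'$ on $G^-$. Hence $G_1\cup G^+$ is optimal under $v^+$.

Under $v^-$, equation (6) shows that $G_1\cup G^-$ has revenue $1-b+\zeta$ with $0\le\zeta\le\epsilon\rho'$. Raising the threshold by $\zeta$ lowers every score by at most $b/50$. It reduces the advantage of $G^-$ over $G^+$ by at most $\epsilon\rho'/10$. So $G_1\cup G^-$ is optimal under $v^-$.

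For either sign, let $\lambda$ be the score of the rejected group at the optimal threshold. Then $\lambda\ge b/4$. The scores on $G_1$ exceed $\lambda$ by at least $b/4$, and those on $G^\pm$ exceed it by at least $\epsilon\rho'/2$. Put $k_1=|G_1\setminus S|$, $k_0=K-|S|$ and $k=k_0+k_1$. By (7),
$$(1+V^\pm)\Delta^\pm=\sum_{i\in(G_1\cup G^\pm)\setminus S}(s_i-\lambda)+\lambda k_0\ \ge\ \frac{bk}4+\frac{\epsilon\rho'}2|G^\pm\setminus S|.\tag{15}$$

The set $S$ contains $m+k_1-k_0$ items of $G^+\cup G^-$. Therefore $|G^+\setminus S|+|G^-\setminus S|\ge m-k$, and the two right sides of (15) sum to at least $\epsilon\rho'm/2$. Since $1+V^\pm\lesssim m$, we get $\Delta^++\Delta^-\gtrsim\rho\epsilon$. Finally, $\chi(S)=k_1(1+\frac m{K-m})-k_0$ and $k+|S|\ge K$, so (14) holds. ∎

## F Proof of Theorem 4

### F.1 Main proof

**Lemma F.1.** Suppose $|x_{ti}^\top(w-w')|\le\epsilon$ for all items $i$ and all $w,w'\in\mathcal C_t$. Then the value of (3) is at most
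$$C\Big(\frac{\epsilon^2+d/\gamma}K+\frac\rho{\sqrt\gamma}\Big).$$

The log-likelihood of one bit is 1-Lipschitz in $w$. Comparing the Bayesian mixture with the net point nearest to $w^\star$, and taking expectations, gives
$$\mathbb E\sum_{t=1}^T\mathrm{kl}\big(P_t(S_t,w^\star),\hat P_t(S_t)\big)\le d\log(3T)+1\lesssim dL.$$

By Lemma 1, probes cost $O(\gamma dL)$ in total. Rounds with $w^\star\notin\mathcal C_t$ cost at most $T\delta=1$ in expectation. In every other round, Lemma F.1 applies with $\epsilon=2\beta/\sqrt\gamma$, and we may take $w=w^\star$ in (3). Hence
$$\mathbb E[\mathrm{Reg}_T]\lesssim\gamma dL+\frac{TdL}{K\gamma}+\frac{\rho T}{\sqrt\gamma}.$$
Substituting the value of $\gamma$ proves the theorem. ∎

### F.2 Proof of Lemma F.1

The set $\mathcal S$ is finite and the payoff in (3) is continuous on the compact set $\mathcal C_t$. By the minimax theorem, it suffices to fix a distribution of $w$ on $\mathcal C_t$ and find one assortment with small expected payoff. All moments below refer to this distribution. Write $\bar\Delta(S)=\mathbb E\Delta(S,w)$, and note that all attractions lie in $[e^{-1},e]$.

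**Step 1: variance bounds.** If some $S$ has $\bar\Delta(S)\le\gamma\,\mathbb E\,\mathrm{kl}(P(S),\hat P(S))$, its expected payoff is nonpositive and we are done. Assume otherwise. Relative entropy dominates squared Hellinger distance, so
$$\mathbb E\,\mathrm{kl}(P(S),\hat P(S))\ge\operatorname{Var}\sqrt{1-P(S)}=\operatorname{Var}\big[(1+V(S))^{-1/2}\big]\ge\frac{\operatorname{Var}V(S)}{4(1+e|S|)^3}.$$
Applying this to all sets, and in particular to singletons, gives
$$\operatorname{Var}V(S)\lesssim\frac{K^3\bar\Delta(S)}\gamma,\qquad\sigma^2:=\max_i\operatorname{Var}v_i\lesssim\frac1\gamma.\tag{16}$$

Let $\bar v=\mathbb Ev$ and $\eta=v-\bar v$. Let $\bar S$ be optimal for the attractions $\bar v$, with revenue $\bar\theta$. Since $\mathrm{kl}\ge0$, it is enough to bound $\bar\Delta(\bar S)$.

Put $b_i=r_i-\bar\theta$. For $U\in\mathcal S$, define
$$G(U)=\bar\theta-\sum_{i\in U}\bar v_ib_i,\qquad E_U=\sum_{i\in U}\eta_ib_i,\qquad X_U=\sum_{i\in U}\eta_i-\sum_{j\in\bar S}\eta_j.$$
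By (6), $G\ge0$, $G(\bar S)=0$, and $b_j\ge0$ on $\bar S$. If $b_i\ge0$ on $U$, then $\sum_Ub_i\le e\bar\theta\le e$. For such $U$, the centered variable $E_U$ has standard deviation at most $e\sigma$.

**Step 2: reduction to scores.** Fix $w$ and let $S$ be optimal for it. Put $W(U)=\sum_Uv_ib_i$, so $W(\bar S)=\bar\theta+E_{\bar S}$. Applying (6) at $\bar\theta$ to $S$ and to $\bar S$ gives
$$\Delta(\bar S)=\frac{W(S)-W(\bar S)}{1+V(S)}-E_{\bar S}\big(P(S)-P(\bar S)\big).$$
Every assortment has $0\le P-R\le\rho$. Thus $P(S)-P(\bar S)$ is within $\rho$ of $\Delta(\bar S)$. Moreover, $v\ge e^{-2}\bar v$ implies $1+E_{\bar S}\ge1-\bar\theta+e^{-2}\bar\theta\ge e^{-2}$. Rearranging,
$$\Delta(\bar S)\le e^2\,\frac{[W(S)-W(\bar S)]_+}{1+V(S)}+e^2\rho\,|E_{\bar S}|.\tag{17}$$

**Step 3: reduction to swaps.** Suppose $W(S)>W(\bar S)$. Let $A=\{i\in S\setminus\bar S:b_i>0\}$ and $D=\bar S\setminus S$. Then
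$$0<W(S)-W(\bar S)\le\sum_{i\in A}v_ib_i-\sum_{j\in D}v_jb_j.\tag{18}$$
So $A$ is nonempty. Since $\bar S$ maximizes $\sum\bar v_ib_i$, this forces $|\bar S|=K$, and hence $|D|\ge|A|$.

Let $\lambda=\min_{j\in\bar S}\bar v_jb_j\le1/K$. Every $i\in A$ has $0<\bar v_ib_i\le\lambda$, so $b_i\le e/K$. By (18), $e^2\lambda|A|>e^{-2}\lambda|D|$. It follows that $K=|D|+|S\cap\bar S|\le e^4|S|$, and therefore $1+V(S)\ge e^{-5}K$.

Match each $i\in A$ with a distinct $j\in D$. For each pair,
$$v_ib_i-v_jb_j=-(\bar v_jb_j-\bar v_ib_i)+b_i(\eta_i-\eta_j)+(r_i-r_j)\eta_j.$$
The first two terms are nonpositive when $\eta_i\le\eta_j$. Let $U$ be obtained from $\bar S$ by performing only the swaps with $\eta_i>\eta_j$. Unmatched items of $D$ contribute nonpositively to (18), so
$$W(S)-W(\bar S)\le\frac eKX_U-G(U)+\rho\sum_{j\in\bar S}|\eta_j|.\tag{19}$$

If $|\bar S|<K$, we have shown that the first term of (17) always vanishes. Then $\bar\Delta(\bar S)\lesssim\rho\sigma$, and (16) finishes the proof.

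So assume $|\bar S|=K$. Let $\mathcal U$ be the family of $K$-sets on which all $b_i\ge0$. Define
$$\Gamma(w)=\max_{U\in\mathcal U}\Big\{\frac eKX_U(w)-G(U)\Big\},$$
and let $U(w)$ be a maximizer. We have $\Gamma\ge0$ because $\bar S\in\mathcal U$. The set $\bar S$ does not depend on $w$, so taking expectations in (17) and (19) gives
$$\bar\Delta(\bar S)\le\frac{e^7}K\,\mathbb E\Gamma+C\rho\sigma.\tag{20}$$

**Step 4: variance of a swap.** For fixed $U\in\mathcal U$, equation (6) reads $R(U)-\bar\theta=(E_U-G(U))/(1+V(U))$. The variable $(1+V(U))^{-1}$ is at most $e/K$ and has standard deviation at most $e^2\sigma/K$. Since $E_U$ is centered,
$$\Big|\mathbb E\frac{E_U}{1+V(U)}\Big|\le\frac{e^3\sigma^2}K.$$
Using this for $U$ and for $\bar S$ gives $\bar\Delta(U)\le\bar\Delta(\bar S)+C(G(U)+\sigma^2)/K$. By (16),
$$\operatorname{Var}X_U\lesssim\frac{K^3}\gamma\Big(\bar\Delta(\bar S)+\frac{G(U)+\sigma^2}K\Big).\tag{21}$$

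**Step 5: decoupling.** Let $\bar w$ and $\Sigma$ be the mean and covariance of $w$, and put $u_i=x_i^\top(w-\bar w)$. Then $|u_i|\le\epsilon$. Also $\mathbb Eu_i^2\le e^2\sigma^2$, because the logarithm is $e$-Lipschitz on $[e^{-1},e]$. By Taylor's theorem,
$$v_i=e^{x_i^\top\bar w}(1+u_i)+Q_i,\qquad0\le Q_i\le\tfrac e2u_i^2.$$
Hence $X_U=\psi_U^\top(w-\bar w)+Y_U$ for a deterministic vector $\psi_U$, where $|Y_U|\lesssim K\epsilon^2$ and $\mathbb EY_U^2\lesssim K^2\epsilon^2\sigma^2$. In particular,
$$\|\psi_U\|_\Sigma^2\lesssim\operatorname{Var}X_U+K^2\epsilon^2\sigma^2.\tag{22}$$

Almost surely $w-\bar w$ lies in the range of $\Sigma$, and $\mathbb E\|w-\bar w\|^2_{\Sigma^\dagger}\le d$ for the pseudoinverse $\Sigma^\dagger$. By Cauchy–Schwarz,
$$\mathbb E\big[X_{U(w)}(w)\big]\le\sqrt{d\,\mathbb E\|\psi_{U(w)}\|_\Sigma^2}+CK\epsilon^2.$$
Write $\bar G=\mathbb E\,G(U(w))$. Substituting (21) and (22), and using $2\sqrt d\,\epsilon\sigma\le\epsilon^2+d\sigma^2$, we get
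$$\frac{e^7}K\mathbb E\Gamma\le C\sqrt{\frac d{K\gamma}\Big(\bar\Delta(\bar S)+\frac{\bar G+\sigma^2}K\Big)}-\frac{e^7\bar G}K+C\,\frac{\epsilon^2+d\sigma^2}K.$$

By the AM–GM inequality, the first term on the right is at most
$$\frac12\Big(\bar\Delta(\bar S)+\frac{\bar G+\sigma^2}K\Big)+\frac{C^2d}{2K\gamma}.$$
The total coefficient of $\bar G\ge0$ is negative, so those terms can be dropped. Inserting the result into (20) and using $\sigma^2\lesssim1/\gamma$ yields
$$\bar\Delta(\bar S)\lesssim\frac{\epsilon^2+d/\gamma}K+\frac\rho{\sqrt\gamma}.\qquad∎$$
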